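# Prefix Tuning versus LoRA: Sharp Thresholds for Attention Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a learned key–value prefix be to do the work of a rank-$r$ weight update? Gupta et al. (2026) compare the two methods through the value directions they add at a fixed context. By that measure, $r$ prefix vectors always suffice. We carry out the comparison for the outputs that the attention head computes.

Consider a context of $n$ tokens whose queries span $\kappa$ dimensions, and let $D\le\kappa$ be the usable rank of the update. For almost every such context, reproducing LoRA in the new directions takes $\Theta(Dn/\kappa)$ prefix vectors. The threshold is $(1+o(1))Dn/\kappa$ whenever $D/\kappa\to0$ and $Dn/\kappa\to\infty$. We also characterize the reverse inclusion exactly. For complete outputs, the cost has one further term, the half-space depth of the origin among the queries. On Gaussian contexts in dimension $d$, this term makes the cost of rank-one LoRA jump from at most four vectors to $\Theta(n)$ as $n/d$ crosses $2$.

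## 1 Introduction

Prefix tuning (PT; Li and Liang, 2021) adapts a frozen transformer by adding trainable pairs to its key–value cache. LoRA (Hu et al., 2022) adds low-rank matrices to its weights. To explain the strong performance of prefixes on reasoning tasks, Gupta et al. (2026) determine which new value subspaces each method can create. Their main theorem says that PT covers LoRA once the prefix length reaches the usable rank of the update.

A subspace does not record which vector each token receives. A value update can route information from anywhere in the context, whereas a prefix must produce that information from the query alone. Two methods can therefore span the same directions and still have very different outputs. We study the following question.

> *At a fixed context, when can one method produce every attention output of the other?*

Our contributions are:

- **A sharp threshold.** Matching LoRA in the new directions costs about $n/\kappa$ prefix vectors per unit of rank. Our bounds agree up to absolute constants for all parameters, and asymptotically in the low-rank regime. We also decide exactly when LoRA covers PT (Theorem 1).
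- **Complete outputs.** We determine the order of the threshold in all value directions. This includes contexts whose values already span the whole space, where the subspace comparison is empty (Theorem 2 and Corollary 1).
- **An explicit separation.** On a rank-three context, a rank-one update has zero loss, while every short prefix has constant loss per token (Theorem 3).

The lower bounds allow unbounded keys and values, chosen separately for each context.

## 2 Prefix Tuning and LoRA

### 2.1 Attention and Value Updates

Fix a head with $W_Q,W_K\in\mathbb R^{d\times d_k}$ and $W_V\in\mathbb R^{d\times d_v}$. A context $X$ has rows $x_1,\dots,x_n$. Put

$$q_i=\frac{x_iW_Q}{\sqrt{d_k}},\qquad B(x,x')=\frac{\langle xW_Q,x'W_K\rangle}{\sqrt{d_k}},\qquad Z_i=\sum_j e^{B(x_i,x_j)}.$$

The sum runs over all $j$ for unmasked attention and over $j\le i$ for causal attention. Every result below holds in both cases.

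Let $A$ be the attention matrix and $\bar x_i$ the $i$th row of $AX$. The base output is $Y=AXW_V$, with rows $y_i$. A value update $\Delta$ produces $Y+AX\Delta$.

### 2.2 The Output of a Prefixed Head

For prefix keys $a_1,\dots,a_m$ and values $c_1,\dots,c_m$, set

$$F_i=\sum_{p=1}^m e^{\langle q_i,a_p\rangle}c_p,\qquad G_i=\sum_{p=1}^m e^{\langle q_i,a_p\rangle}.$$

Token $i$ then receives

$$\tilde y_i=\frac{Z_iy_i+F_i}{Z_i+G_i}.\tag{1}$$

## 3 Theoretical Results

We first bound the prefix cost of a single update and then compare the two output families. Appendix A contains the proofs.

### 3.1 Setting and Notation

Tokens lie in a fixed subspace $T\subseteq\mathbb R^d$ of dimension $t\le n$. "Almost every" refers to Lebesgue measure on $T^n$. Almost every context has rank $t$ and value span $S_X=TW_V$. Write $\Pi$ for the orthogonal projector onto $S_X^\perp$, and let $\nu=\dim S_X^\perp$.

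The *query rank* is $\kappa=\dim(TW_Q)$. We assume throughout that $\kappa\ge2$, that $B$ has rank $\kappa$ on $T$, and that $B(x,x)\ne0$ for some $x\in T$. Generic weights satisfy the last two conditions and have $\kappa=\min\{t,d_k\}$. For generic square projections, $\kappa=t$.

Let $\mathcal Y_L(r)$ be the set of outputs of value updates of rank at most $r$. Let $\mathcal Y_P(m)$ be the set of outputs of prefixes of length at most $m$. The corresponding *novelty outputs* are

$$\mathcal N_L(r)=\mathcal Y_L(r)\Pi,\qquad \mathcal N_P(m)=\mathcal Y_P(m)\Pi.$$

Gupta et al. (2026, Theorem 1) retain only the span of the projected values. At that level, PT covers LoRA exactly when $\min\{t,r,\nu\}\le\min\{m,\nu\}$. LoRA covers PT exactly when the opposite weak inequality holds.

For $1\le k\le\kappa$, define

$$M_-(k)=\max\left\{k,\ \frac{k\kappa(n-k-1)}{(\kappa+k)(\kappa+k+1)}\right\}.$$

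Define $M_+(k)$ as the smallest of the following numbers:

- **(a)** $n$;
- **(b)** $(j+1)\big\lceil\lceil k/j\rceil n/\kappa\big\rceil$, for any integer $1\le j\le k$;
- **(c)** $k(N+\lceil\log_2N\rceil+1)$ with $N=\lceil n/\kappa\rceil$, if $\kappa$ is a power of two;
- **(d)** $k(2s+2)\big\lceil n/((2s-3)\kappa)\big\rceil$, for any integer $s\ge2$ with $\kappa\ge\kappa_0(s)$.

The constant $\kappa_0(s)$ depends only on $s$ and comes from Lemma 5.

**Lemma 1 (Matching Bounds).** *We have $M_+(\kappa)=n$ and*

$$\frac{kn}{7\kappa}\le M_-(k)\le\frac{kn}{\kappa}\le M_+(k)\le\frac{4kn}{\kappa}.$$

*If $k/\kappa\to0$ and $kn/\kappa\to\infty$, then $M_\pm(k)=(1+o(1))kn/\kappa$.*

### 3.2 Characterizing Achievable Novelty Outputs

**Proposition 1 (Prefix Cost of a LoRA Update).** *Fix any $\Delta$ with $k:=\min\{\kappa,\dim(T\Delta\Pi)\}\ge1$. For almost every $X$,*

$$AX\Delta\Pi\in\overline{\mathcal N_P(m)}\quad\Longrightarrow\quad m\ge M_-(k).$$

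**Proposition 2 (Prefix Tuning Novelty Outputs).** *For almost every $X$ and every $1\le k\le\kappa$, the set $\mathcal N_P(M_+(k))$ contains every $n\times d_v$ matrix of rank at most $k$ with rows in $S_X^\perp$. The set $\mathcal N_P(n)$ contains all matrices with such rows, whatever their rank.*

**Remark 1.** The number of parameters in an update does not grow with $n$. Even so, its output is about as expensive for a prefix as an arbitrary target of the same rank. The context supplies the additional degrees of freedom.

### 3.3 Comparing the Expressivity of the Two Methods

**Theorem 1 (Output Expressivity Comparison).** *Let $r,m,\nu\ge1$ and $D=\min\{r,\kappa,\nu\}$. For almost every $X$:*

*(i) $\mathcal N_L(r)\subseteq\mathcal N_P(m)$ if and only if $m\ge m_X$, where*

$$M_-(D)\le m_X\le M_+(D).$$

*Thus $m_X=\Theta(Dn/\kappa)$ with absolute constants, and*

$$m_X=(1+o(1))\frac{Dn}{\kappa}\qquad\text{as }\ \frac D\kappa\to0,\quad \frac{Dn}{\kappa}\to\infty.$$

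*If $n=\kappa$, then $m_X=\min\{D+1,n\}$. The same conclusions hold for the threshold for inclusion in $\overline{\mathcal N_P(m)}$.*

*(ii) $\mathcal N_P(m)\subseteq\mathcal N_L(r)$ if and only if $n=t$ and $\min\{m,\nu,n\}\le r$.*

**Interpretation.** When $\kappa=t$, the number $D$ is exactly the threshold of Gupta et al. Passing from subspaces to outputs multiplies it by about $n/t$. Their threshold is accurate to within one vector for linearly independent queries, but the gap grows linearly with the context length. For $n>t$ and $1\le m<m_X$, neither family contains the other.

The estimates are already close at ordinary sizes. Take $\kappa=128$, $n=8192$ and $\nu\ge8$.

| LoRA rank | Threshold for subspaces | Threshold for outputs |
|---|---|---|
| 1 | 1 | between 63 and 71 |
| 8 | 8 | between 450 and 568 |

Inside $S_X$ there is a second cost, because attention given to the prefix is taken from the base output. To measure it, define

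$$h_X=\min_w\#\{i:\langle q_i,w\rangle\ge0\}.$$

This is the unnormalized half-space (Tukey) depth of the origin among the queries.

**Theorem 2 (Complete Outputs).** *Suppose $\dim S_X\ge\kappa$. Let $r\ge1$ and $\rho=\min\{r,\kappa\}$. For almost every $X$, the least $m$ with $\mathcal Y_L(r)\subseteq\overline{\mathcal Y_P(m)}$ satisfies*

$$\max\{M_-(\rho),\,h_X/12\}\le m\le M_+(\rho)+h_X.$$

*In particular, it is $\Theta(\rho n/\kappa+h_X)$. The least $m$ with $\mathcal Y_L(r)\subseteq\mathcal Y_P(m)$ lies between $n/12$ and $n$.*

**Corollary 1 (Transition at Twice the Dimension).** *Let the three projections be invertible $d\times d$ matrices, and let the tokens be independent standard Gaussians. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, with probability tending to one as $d\to\infty$:*

- *if $d\le n\le(2-\varepsilon)d$, then $\mathcal Y_L(r)\subseteq\overline{\mathcal Y_P(2r+2)}$ for every $r\ge1$;*
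- *if $n\ge(2+\varepsilon)d$, then $\mathcal Y_L(1)\subseteq\overline{\mathcal Y_P(m)}$ requires $m\ge c_\varepsilon n$.*

Here $\nu=0$, so novelty subspaces cannot distinguish the two regimes.

### 3.4 An Illustrative Example

The gap can be large in squared error. Work in $\mathbb R^4$, with each token equal to its own query, key and value. For $n=2N$ with $N\ge2$, take

$$x_j=(-\tau j^2,\ 2\tau j,\ (-1)^j,\ 0),\qquad x_{N+i}=(1,\ i,\ 0,\ 0)\qquad(1\le i,j\le N).$$

For large $\tau$, token $N+i$ retrieves token $i$. The rank-one update $\Delta=e_3^\top e_4$ copies the retrieved sign into the unused fourth coordinate. Let $Y^\star$ be its output, and use the loss $\frac12\|\tilde Y-Y^\star\|_F^2$.

**Theorem 3 (Reversed Loss Hierarchy).** *For sufficiently large $\tau$, rank-one LoRA has zero loss, while every prefix of length $m\ge1$ has loss at least $(n-2m)/32$.*

## 4 Related Work

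The closest result is the subspace theorem of Gupta et al. (2026), whose fixed-context model and value updates we retain. The decomposition (1) appears in He et al. (2022) and Petrov et al. (2024). Li et al. (2026) give qualitative obstructions to neutral prefixes and to merging a prefix into a head. Conangla Planes (2026) and Nguyen-Chi et al. (2026) bound the rank that LoRA itself needs in attention.

Wang et al. (2023) and Meyer et al. (2025) prove prompt-length lower bounds for memorization. Liberty et al. (2026) study approximate cache compression in the worst case. In those lower bounds, the labels or the cache are chosen to be hard. Proposition 1 applies to every fixed update at almost every context.

Proposition 2 is related to interpolation by shallow networks. Cancelling pairs of neurons were used by Bubeck et al. (2020) and by Madden and Thrampoulidis (2024), who need about $2n/\kappa$ neurons for scalar labels. Lemma 4 and construction (b) build on that idea. Constructions (c) and (d) remove the factor two using topology. The first uses the configuration-space bundle of Cohen and Handel (1978) and a theorem of Chisholm (1979). The second follows the strategy of obstructing equivariant maps in a complex-oriented cohomology theory, as in Davis (1984). Our lower bound is in the spirit of Abelson's (1980) rank method for communication with real messages.

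## 5 Discussion

A prefix can introduce a new direction with one vector. Delivering LoRA's coefficient of that direction to every token takes about $n/\kappa$ vectors. Preserving the base output adds a cost of order $h_X$.

**Limitations and future work.** We treat one head in one layer, without positional rotations. Prefixes in earlier layers can alter the context, so our lower bounds do not directly apply to deep models. The constructions do not control parameter norms. Apart from Theorem 3, the lower bounds give a positive error without estimating its size. We have not determined the leading constant when $D$ is proportional to $\kappa$, or the best coefficient of $h_X$.

## Appendix A: Supplementary Proofs

### A.1 Preliminaries and Proof of Lemma 1 (Matching Bounds)

We identify $TW_Q$ with $\mathbb R^\kappa$ and take prefix keys in this space. The map $X\mapsto Q=(q_i)_i$ is a linear surjection. A property of almost every $Q$ is therefore a property of almost every $X$.

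For almost every $X$, the matrix $A$ is invertible, so $AX$ has row space $T$. In the causal case, $A$ is triangular with positive diagonal. In the unmasked case, $\det(e^{B(x_i,x_j)})$ is analytic in $X$. At $x_i=ix$ with $B(x,x)\ne0$, it is a nonzero multiple of a Vandermonde determinant with distinct nodes.

"Definable" means definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use these standard consequences (van den Dries, 1998):

- A definable set is a finite union of $C^1$ submanifolds. It is null exactly when its dimension is below the ambient dimension.
- Closure preserves dimension, and definable maps do not increase it.
- A definable family with $b$-dimensional fibers over an $a$-dimensional base has dimension $a+b$.

A zero of a smooth map is *regular* if the derivative there is onto. Regular zeros persist under small $C^1$ perturbations. We also use parametric transversality: if $(\theta,Q)\mapsto\Phi(\theta,Q)$ is a smooth submersion, then for almost every $Q$ all zeros of $\Phi(\cdot,Q)$ are regular.

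**Proof of Lemma 1.** The inequalities $M_-\le kn/\kappa\le M_+$ follow from the definitions. They give $M_+(\kappa)=n$. Choice (b) with $j=k$ gives $M_+\le4kn/\kappa$.

If $n\le7\kappa$, then $M_-\ge k\ge kn/(7\kappa)$. Otherwise $n-k-1\ge11n/14$. Since $(\kappa+k)(\kappa+k+1)\le5\kappa^2$, the same bound follows.

Using $n\ge\kappa$, we also have

$$\frac{M_-(k)}{kn/\kappa}\ge\frac{1-(k+1)/n}{(1+k/\kappa)(1+(k+1)/\kappa)}\longrightarrow1\qquad\text{as }k/\kappa\to0.$$

For the upper asymptotic, pass to a subsequence on which $k$ either tends to infinity or is bounded. In the first case, (b) with $j=\lceil\sqrt k\rceil$ gives $M_+\le(1+7/\sqrt k)kn/\kappa$. In the second, both $\kappa$ and $n/\kappa$ tend to infinity. Then (d) gives $\limsup M_+/(kn/\kappa)\le(2s+2)/(2s-3)$ for every fixed $s\ge2$. ∎

The next lemma lets us treat attention weights as independent variables when computing ranks.

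**Lemma 2 (Decoupling).** *Let $\varphi_1,\dots,\varphi_b$ be real polynomials in $z$ that have no constant term and are linearly independent over $\mathbb Q$. Suppose a polynomial matrix $J(z,E)$ has full row rank at some point. Then $J(z,e^{\varphi_1(z)},\dots,e^{\varphi_b(z)})$ has full row rank for almost every $z$.*

**Proof.** After substitution, some maximal minor is a nonempty sum $\sum_\beta P_\beta(z)e^{\langle\beta,\varphi(z)\rangle}$. The polynomials $P_\beta$ are nonzero, and the exponents differ pairwise by nonconstant polynomials. Both properties persist along a generic ray, on which one term eventually dominates. The minor is thus a nonzero analytic function. ∎

### A.2 Proof of Proposition 1 (Prefix Cost of a LoRA Update)

We prove a more general statement, which is also used for Theorem 2.

**Lemma 3 (Counting).** *Let $1\le k\le\kappa$, and let $C\in\mathbb R^{d\times k}$ map $T$ onto $\mathbb R^k$. Fix $\lambda\ge0$ and $H\subseteq[n]$. The following holds for almost every $X$.*

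*Suppose $(\bar x_iC)_{i\in H}$ is a limit of arrays $(F_i/(\lambda Z_i+G_i))_{i\in H}$, formed from prefixes of length at most $m$ with values in $\mathbb R^k$ (nonempty if $\lambda=0$). Then*

$$m\ge\frac{\ell k}{\min\{\ell,\kappa\}+k}\tag{2}$$

*for every integer $\ell\ge1$ with $\ell+(k+1)\lceil\ell/\kappa\rceil\le|H|$. If $|H|>k+1$, some such $\ell$ satisfies*

$$\ell\ge\frac{\kappa(|H|-k-1)}{\kappa+k+1}.\tag{3}$$

*If $H=[n]$, then $m\ge M_-(k)$.*

**Proof.** Put $g=\lceil\ell/\kappa\rceil$. Let $J$ consist of the first $g(k+1)$ positions of $H$, and $I$ of the last $\ell$. These sets are disjoint, and every position of $J$ is visible from every position of $I$.

*The tokens in $J$ control the outputs in $I$.* Differentiate $(Z_i,Z_i\bar x_iC)_{i\in I}$ with respect to $(x_j)_{j\in J}$, in directions $\delta_j\in T$. The $i$th block of the derivative is

$$\sum_{j\in J}E_{ij}\big[B(x_i,\delta_j)(1,x_jC)+(0,\delta_jC)\big],\qquad E_{ij}=e^{B(x_i,x_j)}.\tag{4}$$

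The exponents are linearly independent polynomials in $X$. By Lemma 2, this derivative is onto for almost every $X$ if it is onto for one unrestricted choice of $(X,E)$.

Split $I$ into $g$ groups of size at most $\kappa$, and $J$ into $g$ groups of size $k+1$. Set $E_{ij}=1$ for corresponding groups and $E_{ij}=0$ otherwise. Within each pair of groups, choose the functionals $B(x_i,\cdot)$ independent and the vectors $(1,x_jC)$ a basis of $\mathbb R^{k+1}$.

The numbers $B(x_i,\delta_j)$ within each pair can now be prescribed freely, so the first term of (4) gives a surjection. Multiplying the $x_i$, $i\in I$, by a large constant makes the second term relatively negligible. Hence (4) is onto, and

$$X\longmapsto(x_i,Z_i,\bar x_iC)_{i\in I}\tag{5}$$

is a submersion almost everywhere.

*Short prefixes reach a null set.* Fix $(x_i,Z_i)_{i\in I}$. A prefix key matters on $I$ only through its projection onto the span of these queries. The attainable arrays therefore form a definable set of dimension at most $m(\min\{\ell,\kappa\}+k)$, and so does their closure.

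If (2) fails, this closure is null in $\mathbb R^{\ell\times k}$. These closures form a definable family, so by Fubini their union is null in the target of (5). Its preimage is null as well. This proves (2).

For (3), write $|H|=a(\kappa+k+1)+b$ with $0\le b<\kappa+k+1$, and take $\ell=a\kappa+\max\{0,b-k-1\}$.

Finally, let $H=[n]$. Every prefix array has rank at most $m$, whereas $AXC$ has rank $k$. So $m\ge k$. Together with (2) and (3), this gives $m\ge M_-(k)$. ∎

To prove Proposition 1, choose $R\in\mathbb R^{d_v\times k}$ such that $C=\Delta\Pi R$ maps $T$ onto $\mathbb R^k$. By (1), $\tilde y_i\Pi R=F_i\Pi R/(Z_i+G_i)$. Apply Lemma 3 with $\lambda=1$ and $H=[n]$. ∎

### A.3 Proof of Proposition 2 (Prefix Tuning Novelty Outputs)

A *regular null prefix* for $\mathbb R^k$ is a regular zero of the map $(a_p,c_p)_p\mapsto(F_i)_i\in\mathbb R^{n\times k}$. Translating all keys by $w$ multiplies $F_i$ by $e^{\langle q_i,w\rangle}$, so it preserves this property.

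**Lemma 4 (Surjectivity).** *Given a regular null prefix, every array in $\mathbb R^{n\times k}$ equals $(F_i/(Z_i+G_i))_i$ for some prefix of the same length. Its keys can be taken arbitrarily close to the original keys.*

**Proof.** At the null prefix, the derivative of the $i$th quotient is $dF_i/(Z_i+G_i)$. The quotient map is thus a submersion there, and nearby prefixes attain a neighborhood of zero. Scaling all values leaves $G_i$ unchanged and reaches every array. ∎

It remains to construct regular null prefixes of lengths at most (a)–(d), for almost every $Q$. Proposition 2 then follows by identifying $\mathbb R^k$ with a subspace containing the rows of the target.

For (c) and (d), it suffices to treat $k=1$. Indeed, $k$ copies of a scalar regular null prefix, with values along the coordinate axes, give one for $\mathbb R^k$.

#### A.3.1 Part (a): One Vector per Token

For distinct queries, the functions $a\mapsto e^{\langle q_i,a\rangle}$ are linearly independent. Some $n$ keys therefore make the matrix $(e^{\langle q_i,a_p\rangle})_{i,p}$ invertible. Take all values to be zero. The derivative in the values is onto, in every output dimension.

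#### A.3.2 Part (b): Cancelling Groups

Put $s=\lceil k/j\rceil$ and $g=\lceil sn/\kappa\rceil$. Choose keys $a_1,\dots,a_g$ linearly independent over $\mathbb Q$. Choose vectors $c_{\gamma l}\in\mathbb R^k$, for $\gamma\le g$ and $l\le j$, any $k$ of which are independent.

Group $\gamma$ has $j+1$ copies of the key $a_\gamma$, with values $c_{\gamma1},\dots,c_{\gamma j}$ and $-\sum_lc_{\gamma l}$. This prefix is null. Moving the first $j$ keys of each group in directions $\delta_{\gamma l}$ changes $F_i$ at the rate

$$\sum_{\gamma,l}E_{i\gamma}\langle q_i,\delta_{\gamma l}\rangle c_{\gamma l},\qquad E_{i\gamma}=e^{\langle q_i,a_\gamma\rangle}.$$

By Lemma 2, we may choose $Q$ and $E$ freely to prove surjectivity. Take queries any $\kappa$ of which are independent. Cut the first $g\kappa$ terms of the periodic sequence $1,\dots,n,1,\dots,n,\dots$ into consecutive runs $I_1,\dots,I_g$ of length $\kappa$. Since $\kappa\le n$, no run repeats an index, and each index belongs to at least $s$ runs.

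Set $E_{i\gamma}=\mathbf 1[i\in I_\gamma]$. The image of the derivative then contains $e_i\otimes c_{\gamma l}$ whenever $i\in I_\gamma$. Each row receives at least $sj\ge k$ of the vectors $c_{\gamma l}$, so the derivative is onto.

#### A.3.3 Part (c): Query Rank a Power of Two

Let $b=N+\lceil\log_2N\rceil+1$, and let $\alpha(b)$ count its binary ones. Since $b<2^{\lceil\log_2N\rceil+2}-1$, we have $b-\alpha(b)\ge N$.

Let $\mathrm{Conf}$ be the space of $b$ distinct ordered points in $\mathbb R^\kappa$. Let $\xi$ be the vector bundle $\mathrm{Conf}\times_{S_b}\mathbb R^b$ over $\mathrm{Conf}/S_b$. For $\kappa$ a power of two, Chisholm (1979) proves that its dual Stiefel–Whitney class satisfies

$$\bar w_{(\kappa-1)(b-\alpha(b))}(\xi)\ne0.\tag{6}$$

His Lemma 3 treats $b$ a power of two. The general case follows by restricting to $\alpha(b)$ separated clusters and applying the Künneth formula.

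Set $\Theta=\mathrm{Conf}\times S^{b-1}$ and $\mu=\dim\Theta$. A point $\theta=(a,c)\in\Theta$ defines the nonzero function $f_\theta(q)=\sum_pc_pe^{\langle q,a_p\rangle}$. Let $\mathcal Z_Q$ be the set of $\theta$ for which $f_\theta$ vanishes at all the queries.

*The solution set has dimension at least $\mu-n$.* The space $\Theta$ is a finite cover of the projective bundle $P(\xi)$. Let $\gamma$ be the tautological line bundle and $x=w_1(\gamma)$. The class $x^{b-1+j}$ pushes forward to $\bar w_j(\xi)$. We have

$$n\le\kappa(b-\alpha(b))\le b-1+(\kappa-1)(b-\alpha(b)),$$

so (6) gives $x^n\ne0$.

Evaluation at the queries is a section of $(\gamma^*)^{\oplus n}$, whose mod-2 Euler class is $x^n$. Thus $x^n$ vanishes on the complement of the image of $\mathcal Z_Q$. If that image had codimension greater than $n$, general position would move every $n$-cycle off it. Restriction to the complement would then be injective on $H^n(\,\cdot\,;\mathbb F_2)$, a contradiction.

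*Some solution is regular.* Let $\Sigma$ be the set of $\theta$ for which $f_\theta$ and $\nabla f_\theta$ have a common zero. Write $f_\theta=e^{\langle q,a_1\rangle}(c_1+g(q))$. Membership in $\Sigma$ means that $-c_1$ is a critical value of $g$. By Sard's theorem and scale invariance in $c$, the set $\Sigma$ is null. It is definable, so $\dim\Sigma\le\mu-1$.

Each $f_\theta$ has a zero set of dimension at most $\kappa-1$. Hence

$$\dim\{(\theta,Q):\theta\in\Sigma\cap\mathcal Z_Q\}\le\mu-1+n(\kappa-1).$$

For almost every $Q$, it follows that $\dim(\Sigma\cap\mathcal Z_Q)<\mu-n$. Some $\theta\in\mathcal Z_Q$ therefore has $\nabla f_\theta(q_i)\ne0$ for all $i$.

On the open set where these gradients are nonzero, $(\theta,Q)\mapsto(f_\theta(q_i))_i$ is a submersion. By parametric transversality, for almost every $Q$ this $\theta$ is a regular null prefix.

#### A.3.4 Part (d): Arbitrary Large Query Rank

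This part is needed only for the leading constant when $k$ stays bounded and $\kappa$ is not a power of two. We find a low-rank quadric through the queries and then approximate it by exponentials.

**Lemma 5 (Low-Rank Quadrics).** *For each $s\ge2$ there is $\kappa_0(s)$ with the following property. If $\kappa\ge\kappa_0(s)$, then any $(2s-3)\kappa$ points of $\mathbb R^\kappa$ are zeros of a common nonzero quadratic form of rank at most $2s$.*

**Proof.** *Step 1: an obstruction to equivariant maps.* Let $\mathbb T=(S^1)^{s+1}$, with coordinate characters $L_0,\dots,L_s$ and subgroup $\Gamma=\{\pm1\}^{s+1}$. Let $\mathbf E$ be the Morava $E$-theory of a height-$(s+1)$ formal group over $\mathbb F_2$. Let $\mathcal R$ be the function spectrum $F(B\mathbb T_+,\mathbf E)$. Write $e(W)\in\pi_0\mathcal R$ for the Euler class of a complex representation $W$, and put $z_j=e(L_j)$. We use three published facts.

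1. $\mathbf E$ is an even periodic $E_\infty$ ring, with $\pi_0\mathbf E$ a power series ring in $s$ variables over $\mathbb Z_2$ (Goerss and Hopkins, 2004). Hence $\mathcal R$ is an even $E_\infty$ ring, and $\pi_0\mathcal R=\pi_0\mathbf E[[z_0,\dots,z_s]]$ is regular local of dimension $2s+2$.
2. The ring $\Lambda$ of full level-2 structures is regular local and finite flat over $\pi_0\mathbf E$, with residue field $\mathbb F_2$. The coordinates of its $s+1$ basic 2-torsion points form a regular system of parameters (Drinfeld, 1974, Proposition 4.3).
3. For a regular sequence $(y_i)$ in $\pi_0\mathcal R$, the smash product over $\mathcal R$ of the modules $\mathcal R/y_i$ has a unital product up to homotopy (Strickland, 1999, Proposition 3.1 and Lemma 4.2). Its $\pi_0$ is $\pi_0\mathcal R/(y_i)_i$.

Sending $z_j$ to the coordinates in fact 2 gives a surjection $\pi_0\mathcal R\to\Lambda$ that kills every $e(L_j^2)$. Moreover, $2\ne0$ in $\Lambda$. The associated graded ring of $\Lambda$ at its maximal ideal is $\mathbb F_2[z_0,\dots,z_s]$.

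Let $W_0,\dots,W_s,V$ be complex $\mathbb T$-representations such that $\Lambda/(e(W_0),\dots,e(W_s))$ is Artinian. Write $S(W)$ for the unit sphere. We claim that a nowhere-zero $\Gamma$-equivariant map $\phi:\prod_jS(W_j)\to V$ forces

$$e(V)\in(e(W_0),\dots,e(W_s))\quad\text{in }\Lambda.\tag{7}$$

The formula $(g\Gamma,x)\mapsto g\phi(g^{-1}x)$ defines a nowhere-zero $\mathbb T$-equivariant map on

$$\mathbb T/\Gamma\times\prod_jS(W_j)=\prod_jS(L_j^2)\times\prod_jS(W_j).$$

By the Gysin cofiber sequences, the Borel $\mathbf E$-cohomology spectrum of this space is the smash product over $\mathcal R$

$$\mathcal M=\bigwedge_j\mathcal R/e(L_j^2)\ \wedge\ \bigwedge_j\mathcal R/e(W_j).$$

Thus $e(V)$ maps to zero in $\pi_0\mathcal M$.

The kernel of $\pi_0\mathcal R\to\Lambda$ has $s+1$ generators, because both rings are regular. Together with the $e(W_j)$, these form a system of parameters and hence a regular sequence. Fact 3 gives a ring $\mathcal M'$ with $\pi_0\mathcal M'=\Lambda/(e(W_j))_j$.

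The unit of $\mathcal M'$ extends over each factor of $\mathcal M$, since the corresponding Euler class vanishes in $\pi_0\mathcal M'$. Multiplying the extensions gives a unit-preserving $\mathcal R$-module map $\mathcal M\to\mathcal M'$. This proves (7).

*Step 2: the map defined by the points.* For large $\kappa$, choose $\ell$ with $c=\lfloor\kappa/2^{\ell+1}\rfloor\in[s,2s)$. Put

$$K=c2^\ell,\qquad N=(2sc-s-1)2^\ell.$$

Then $2K\le\kappa$ and $2N\ge(2s-3)\kappa$. Add points until there are $2N$, and regard $\mathbb C^K$ as a real subspace of $\mathbb R^\kappa$.

Take $W_p=L_p^{\oplus K}$ for $1\le p\le s$, and $W_0=\bigoplus_{p=1}^s(L_0L_p^{-1})^{\oplus K}$. For $u_p\in S(W_p)$ and $(v_1,\dots,v_s)\in S(W_0)$, use real inner products to define

$$f(q)=\sum_{p=1}^s\langle u_p,q\rangle\langle v_p,q\rangle.$$

Let $\phi$ list the $2N$ values of $f$, the Hermitian products of $u_p$ with $u_{p'}$ for $p<p'$, and those of $u_p$ with $v_{p'}$ for all $p,p'$. This is a $\Gamma$-equivariant map into $V=L_0^{\oplus N}\oplus V'$. Here $V'$ depends only on $s$ and is a sum of characters that are nontrivial on $\Gamma$. Their Euler classes have nonzero linear initial forms, so $e':=e(V')$ is nonzero in $\Lambda$.

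At a zero of $\phi$, we have $f(u_p+v_p)=\|v_p\|^2$ for each $p$. So $f\ne0$, and $f$ is the required form. If $\phi$ has no zero, we apply (7). The class $e(L_0L_p^{-1})$ is a unit times $z_0-z_p$, so the Artinian condition holds and

$$e'z_0^N\in\Big(z_1^K,\dots,z_s^K,\ \prod_{p=1}^s(z_0-z_p)^K\Big).\tag{8}$$

*Step 3: (8) fails for large $\ell$.* Put

$$P_p=\sum_{j=0}^{K-1}\binom{K+j-1}{j}z_p^jz_0^{K-j}.$$

The binomial series gives $P_p(z_0-z_p)^K\equiv z_0^{2K}\pmod{z_p^K}$. Let $\mathcal J=(z_0^{2sK},z_1^K,\dots,z_s^K)$. Let $P$ be the homogeneous integer polynomial obtained from $z_0^N\prod_pP_p$ by deleting all monomials divisible by a generator of $\mathcal J$. Then (8) implies $e'P\in\mathcal J$.

The monomial with all $j_p=K-2^\ell$ survives, since its $z_0$-exponent is $2sK-2^\ell$. Its coefficient is

$$\left[\frac{c}{2c-1}\binom{(2c-1)2^\ell}{(c-1)2^\ell}\right]^s.$$

By Kummer's theorem, the 2-adic valuation of this number is bounded in terms of $s$. Hence $P=2^vP'$, where $v$ is bounded in terms of $s$ and $P'$ has nonzero reduction $\bar P'$ modulo 2.

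For $j\ge1$, we have $\binom{K+j-1}{j}=\frac Kj\binom{K+j-1}{j-1}$. Every $j_p$ occurring in $\bar P'$ is therefore divisible by $2^{\ell-v}$, and so is the exponent of $z_0$. Each exponent in $\bar P'$ is thus at least $2^{\ell-v}$ below the corresponding exponent defining $\mathcal J$.

The initial form of $e'P$ is the product of $\bar P'$ with the initial form of $2^ve'$. The latter is nonzero and has degree bounded in terms of $s$. For large $\ell$, the product is therefore a nonzero polynomial with no monomial divisible by a generator of $\mathcal J$.

But the initial forms of those generators are a regular sequence, so they generate the initial ideal of $\mathcal J$. This contradicts $e'P\in\mathcal J$. Since $\ell\to\infty$ with $\kappa$, the lemma follows. ∎

*A regular zero on one block.* Take at most $(2s-3)\kappa$ generic queries. Diagonalize the form from Lemma 5 as

$$f_u(q)=\sum_{p=1}^b\epsilon_p\langle u_p,q\rangle^2,$$

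where $1\le b\le2s$, $\epsilon_p=\pm1$, and the $u_p$ are independent.

Let $I_0$ index the queries orthogonal to every $u_p$. They lie in a proper subspace, so by general position they are independent. At all other queries, $\nabla f_u\ne0$. Apply parametric transversality to each of the finitely many choices of $b$, signs and $I_0$. For almost every block, the derivative in $u$ is onto the coordinates outside $I_0$.

That derivative vanishes on $I_0$. There, the derivative of $\langle w,q\rangle$ in $w$ is onto. Hence $(u,0)$ is a regular zero of

$$(u,w)\longmapsto\big(f_u(q_i)+\langle w,q_i\rangle\big)_i.$$

*From quadrics to prefixes.* With $\bar u=\sum_p\epsilon_pu_p$, consider

$$\frac2{\eta^2}\left[\sum_p\epsilon_p\big(e^{\eta\langle u_p,q\rangle}-1\big)-\frac1\eta\big(e^{\eta^2\langle\bar u-\eta w/2,\,q\rangle}-1\big)\right].$$

This is a sum of at most $2s+2$ exponentials. As $\eta\to0$, it converges locally in $C^1$ to $f_u(q)+\langle w,q\rangle$. The regular zero persists and gives a regular null prefix for the block.

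*Joining blocks.* Sort all queries by a linear functional $\omega$ that takes distinct values on them. Cut them into $\lceil n/((2s-3)\kappa)\rceil$ consecutive blocks of size at most $(2s-3)\kappa$. There are finitely many possible blocks, so almost every $Q$ is generic for all of them.

Suppose $f$ is a regular null exponential sum for the earlier blocks and $g$ is one for the next block. Choose a level $\beta$ of $\omega$ strictly between them, and form

$$f+e^{\tau(\omega(q)-\beta)}g.$$

Divide each equation on the new block by $e^{\tau(\omega(q_i)-\beta)}$. As $\tau\to\infty$, the system converges in $C^1$, as a function of the parameters of $f$ and $g$, to the two separate systems. It therefore has a regular zero. Induction gives length (d) and completes the proof of Proposition 2. ∎

### A.4 Proof of Theorem 1 (Output Expressivity Comparison)

**Part (i).** The families $\mathcal N_P(m)$ increase with $m$. There is an update of rank $D$ with $\dim(T\Delta\Pi)=D$. Proposition 1 gives the lower bound, even for the closure.

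If $D<\kappa$, every LoRA novelty output has rank at most $\min\{r,\nu\}=D$. If $D=\kappa$, then $M_+(D)=n$. In both cases, Proposition 2 gives the upper bound. The asymptotic statements follow from Lemma 1.

Now let $n=\kappa$. Bounds (a) and (b) give $M_+(D)\le\min\{D+1,n\}$. It remains to exclude $m=D<n$. Since $AX$ has rank $n$, the family $\mathcal N_L(r)$ contains a rank-$D$ matrix $U$ whose columns sum to zero.

Suppose novelty outputs of prefixes of length at most $D$ converge to $U$. Eventually they have rank $D$. Their column spaces are then spanned by the $D$ columns of prefix attention weights, so each contains a positive unit vector. These spaces converge to the column space of $U$, which must therefore contain a nonzero nonnegative vector. This contradicts the zero column sums.

**Part (ii).** If $n=t$, then $AX$ has rank $n$. So $\mathcal N_L(r)$ consists of all matrices of rank at most $r$ with rows in $S_X^\perp$. The largest rank in $\mathcal N_P(m)$ is $\min\{m,\nu,n\}$. It is attained by that many keys from construction (a), with independent values in $S_X^\perp$. This proves the criterion when $n=t$.

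If $n>t$, all columns of LoRA novelty outputs lie in the proper subspace $\mathrm{col}(AX)\subset\mathbb R^n$. Choose $w$ so that the numbers $\omega_i=\langle q_i,w\rangle$ have distinct nonzero absolute values. A single key $\tau w$, with a unit value in $S_X^\perp$, produces in that direction the column

$$\big((1+Z_ie^{-\tau\omega_i})^{-1}\big)_{i\le n}.$$

These $n$ functions of $\tau$ are linearly independent. Indeed, the complex poles of the $i$th function nearest the real axis are at distance $\pi/|\omega_i|$ from it. In a nontrivial relation, the term with the largest $|\omega_i|$ would have an uncancelled pole. The columns therefore span $\mathbb R^n$, and $\mathcal N_P(1)\not\subseteq\mathcal N_L(r)$. ∎

### A.5 Proof of Theorem 2 (Complete Outputs) and Corollary 1

**Upper bounds.** With the $n$ keys of construction (a), equation (1) can be solved for the values for any target. This proves the exact upper bound and handles $\rho=\kappa$.

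Otherwise $AX\Delta$ has rank at most $\rho$. Choose $w$ attaining $h_X$. After a small perturbation, it still attains $h_X$ and no $\langle q_i,w\rangle$ is zero. Let $H$ be the set of $h_X$ positions where this inner product is positive.

Take a regular null prefix for $\mathbb R^\rho$ of length at most $M_+(\rho)$. Translate its keys far along $w$, so that $G_i<\varepsilon Z_i$ outside $H$. By Lemma 4, we can keep these inequalities and arrange that $F_i/(Z_i+G_i)=\bar x_i\Delta$ for all $i$. By (1), the error outside $H$ is at most $\varepsilon\|y_i\|$.

Next choose $h_X$ keys $a_p'$ whose exponential matrix on $H$ is invertible. Choose their values so that attention to these pairs alone gives the targets on $H$. Append them with keys $a_p'+\tau w$. As $\tau\to\infty$, they receive all the attention on $H$ and none outside it. Since $\varepsilon$ was arbitrary, $M_+(\rho)+h_X$ vectors suffice.

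**The lower bound $M_-(\rho)$.** Let $R$ have $\rho$ orthonormal columns in $S_X$, and take $\Delta=W_VRR^\top$. The $i$th target row, multiplied by $R$, is $2y_iR$. Equation (1) gives

$$\tilde y_iR-2y_iR=\frac{Z_i+2G_i}{Z_i+G_i}\left(\frac{F_iR/2}{Z_i/2+G_i}-y_iR\right).$$

The prefactor is at least one, so convergence to the target forces the bracket to tend to zero. Apply Lemma 3 with $C=W_VR$, $\lambda=1/2$ and $H=[n]$.

**The lower bounds $h_X/12$ and $n/12$.** Choose nonzero $z\in T$ and $v\in S_X$, and put $\Delta=z^\top v$. Then $AX\Delta\ne0$, so the empty prefix does not attain the target and $m\ge1$.

For each $1\le k\le\kappa-1$, fix $R$ with $k$ orthonormal columns in $S_X\cap v^\perp$. Then $\Delta R=0$, and $W_VR$ maps $T$ onto $\mathbb R^k$. For a nonempty prefix,

$$(\tilde y_i-y_i)R=\frac{G_i}{Z_i+G_i}\left(\frac{F_iR}{G_i}-y_iR\right).\tag{9}$$

Suppose prefix outputs converge to the target. Pass to a subsequence on which $H=\{i:\langle q_i,a_1\rangle\ge0\}$ is constant. Then $|H|\ge h_X$, and $G_i\ge1$ on $H$. By (9), $F_iR/G_i\to y_iR$ on $H$. If the target is attained exactly, (9) gives equality at every position, and we take $H=[n]$ instead.

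Lemma 3 with $\lambda=0$ holds simultaneously for the finitely many choices of $H$ and $k$. Write $b=|H|$. We show that $m\ge b/12$, which is clear if $b\le12$. For $b>12$ there are two cases.

- If $b\le2\kappa$, take $k=\lfloor b/2\rfloor-1$ and $\ell=\lceil b/2\rceil$. Then (2) gives $m\ge k/2\ge(b-3)/4\ge b/12$.
- If $b>2\kappa$, take $k=\kappa-1$. By (3), we may take $\ell\ge(b-\kappa)/2\ge b/4$. Then (2) gives $m\ge\ell(\kappa-1)/(2\kappa-1)\ge b/12$.

This proves both bounds. ∎

**Proof of Corollary 1.** Here $\kappa=d$. By Wendel (1962), $N$ independent standard Gaussian vectors in $\mathbb R^d$ lie in an open half-space through the origin with probability

$$\Pr[\mathrm{Bin}(N-1,1/2)\le d-1].$$

An invertible query projection does not change this event.

If $n\le(2-\varepsilon)d$, it follows that $h_X=0$ with probability tending to one. Bound (b) with $j=\rho$ gives $M_+(\rho)\le2r+2$.

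If $n\ge(2+\varepsilon)d$, the event $h_X\le\delta n$ requires some $n-\lfloor\delta n\rfloor$ queries to lie in an open half-space. For small $\delta$, a union bound and Hoeffding's inequality bound its probability by $\binom n{\lfloor\delta n\rfloor}e^{-cn}$, where $c>0$ depends only on $\varepsilon$. This tends to zero for sufficiently small $\delta=\delta(\varepsilon)$. Both claims now follow from Theorem 2. ∎

### A.6 Proof of Theorem 3 (Reversed Loss Hierarchy)

The score of token $N+i$ on token $j\le N$ is $\tau(i^2-(i-j)^2)$. Its other scores do not depend on $\tau$. Its attention therefore concentrates on token $i$ as $\tau\to\infty$. Fix $\tau$ so large that $(-1)^iY^\star_{N+i,4}\ge1/2$ for all $i$.

The base output has zero fourth coordinate. By (1), the fourth coordinate of a prefixed output at position $N+i$ has the sign of $g(i)$, where

$$g(s)=\sum_{p=1}^m c_{p,4}\,e^{a_{p,1}}e^{a_{p,2}s}.$$

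By Rolle's theorem and induction on $m$, the function $g$ either vanishes identically or has at most $m-1$ real zeros. Hence at most $m-1$ of the $N-1$ adjacent pairs $(i,i+1)$ have both signs strictly correct.

Each index lies in at most two pairs, so at least $(N-m)/2$ indices have a wrong or zero sign. Each of these contributes at least $1/8$ to the loss. The loss is therefore at least $(N-m)/16=(n-2m)/32$. ∎
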